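# Lower bounds for cluster-size constrained swapping on unbalanced block models

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how far the mean-field guarantees of Avrachenkov and Mironov for size-constrained label swapping extend to the Stochastic Block Model (SBM). The graph has two blocks of sizes $n_1$ and $n_2=\alpha n_1$, equal expected degrees, edge probabilities bounded away from one, and signal-to-noise ratio $\lambda$. The mean-field model predicts that a random start succeeds with probability about $1/2$. We prove two lower bounds for growing $\alpha$. First, if the expected degree, $n_1$, $\alpha$ and $\alpha/\lambda$ are all at least $\ln^{20}n$, then with high probability the algorithm finds only a vanishing share of the small block in superpolynomially many steps. Second, if $\alpha\ge n^{\zeta}$ and $\lambda\ge n^{\zeta}\max\{\alpha,n^{1/4}\}$ for a fixed $\zeta>0$, the success probability is $\Phi(-\kappa n^{3/2}/n_1^2)+o(1)$, with an explicit $\kappa\in[\pi/32,\sqrt3/16]$. Throughout this range, the algorithm therefore has a threshold at cluster size $n^{3/4}$, even when no edges join the blocks. The cause is the smaller degree variance of the small block, which the mean-field model discards.**

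## I. Introduction

Exchanging labels is one of the simplest ways to split a network into parts of prescribed sizes. A configuration $\sigma\in\{-1,1\}^V$ has $n_1$ black nodes (label $1$) and $n_2=\alpha n_1$ white nodes (label $-1$), where $n=n_1+n_2$. One tries to lower its energy

$$\varepsilon(\sigma)=-\sum_{\{u,v\}\in E}\sigma(u)\sigma(v)$$

by swapping the labels of random black–white pairs.

Avrachenkov and Mironov [1] analysed this procedure on the mean-field SBM, where each edge is replaced by its probability and the blocks have equal expected degrees. There the energy is a concave parabola in the number $i$ of black nodes in the first block, with vertex at $i=n_1^2/n$. They argue that a random start falls on the correct side of the vertex about half of the time. A few runs of $(1+\alpha)n/\delta$ steps then give relative error $\delta$. They leave the analysis of the random graph open.

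For equal blocks, local search from a random start was analysed by Jerrum and Sorkin [2] and by Carson and Impagliazzo [3]. Avrachenkov and Goldsztajn [4] justify a mean-field limit for Glauber dynamics when the blocks have linear size and some labels are revealed. Known obstructions include bad local optima and overlap gaps [5, 6, 7], and the failure of local chains started from the empty set in the planted clique problem [8, 9]. Unbalanced models with uninformative degrees have been studied for recovery and testing [10, 11]. We know of no earlier result on the success probability of randomly started swapping in such models.

We show that the mean-field picture breaks down in two ways as $\alpha$ grows. Let $p_1,p_2,q$ be the edge probabilities, assumed bounded away from one. Let $d$ be the expected degree, and put $\lambda=n_1(p_1+p_2-2q)/\sqrt d>0$.

- **Weak signal.** If $\min\{d,n_1,\alpha,\alpha/\lambda\}\ge L^{10}$ for some $L\ge\ln^2n$, then with high probability $i\le n_1/L$ for $e^L$ steps (Proposition IV.1).
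- **Strong signal.** If $\alpha\ge n^\zeta$ and $\lambda\ge n^\zeta\max\{\alpha,n^{1/4}\}$, the boundary between successful and unsuccessful random starts moves from $n_1^2/n$ to about $n_1^2/n+\kappa\alpha$, where $\pi/32\le\kappa\le\sqrt3/16$ (Proposition V.5).

The initial value of $i$ fluctuates on the scale $n_1/\sqrt n$. The shift exceeds this scale exactly when $n_1\ll n^{3/4}$, and a stronger signal does not change its order.

For example, take $q=0$, $p_1=1/2$ and $n_1=\lfloor n^\mu\rfloor$ with $2/3<\mu<1$. With high probability the blocks are the connected components of the graph. Nevertheless, the success probability is $\exp(-n^{\Omega(1)})$ for $\mu<3/4$. For $\mu>3/4$ it tends to $1/2$.

The main difficulty is that the trajectory depends on the edges, and this dependence must be controlled below the scale of the initial fluctuations. We show that the record of accepted and rejected swaps is differentially private with respect to the relevant edges. We borrow from adaptive data analysis the principle that privacy limits the bias of adaptively chosen statistics [12], in the posterior form of [13].

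## II. SBM with unbalanced blocks

Let $V=V_1\sqcup V_2$ with $|V_l|=n_l$. Edges are independent, with probability $p_l$ inside $V_l$ and $q$ between the blocks. Fix $\zeta\in(0,1)$. Throughout the paper, $\alpha\to\infty$ and

$$d:=n_1p_1+n_2q=n_1q+n_2p_2,\qquad \gamma:=p_1+p_2-2q>0,\qquad p_1\le1-\zeta. \tag{1}$$

The first two conditions are those of [1]. Put

$$\rho=n_1/n,\qquad k=\rho n_1,\qquad f=\mathbf 1_{V_1}-\rho,\qquad \lambda=\gamma n_1/\sqrt d.$$

Let $A$ be the adjacency matrix. Let $P$ be the matrix of edge probabilities, with $p_1$ or $p_2$ on the diagonal. By (1),

$$P_{vw}=d/n+\gamma f(v)f(w),\qquad p_1\ge p_2\ge q.$$

For $v\in V_l$ write $s_l^2=\sum_wP_{vw}(1-P_{vw})$. Put $s=s_2$ and $\eta=1-s_1^2/s_2^2$. Since $\sum_wP_{vw}^2=d^2/n+\gamma^2f(v)^2n_1(1-\rho)$ and $q\ge0$, we have

$$\zeta d\le s_1^2\le s^2\le d,\qquad \lambda\le2\sqrt d,\qquad \eta=\frac{\gamma^2n_1(1-\rho)(1-2\rho)}{s^2}\asymp\frac{\lambda^2}{n_1}. \tag{2}$$

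Thus equal expected degrees force a smaller degree variance in $V_1$. Note that $\eta\le1-\zeta$, and hence $\lambda=O(\sqrt{n_1})$.

Constants $c,C>0$ and implicit constants may depend on $\zeta$, and $n$ is large. We write $\Phi$ for the standard normal distribution function. Given a parameter $L$ with $\ln^2n\le L\le d$, an event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cL}$. Polynomially many such events hold simultaneously w.o.p. For example, w.o.p. every degree is within $\sqrt{Ld}$ of $d$.

We use the inequalities of Bernstein and Freedman [14] in the following form. For a martingale starting at zero with increments $O(1)$, the probability that its predictable variance is at most $\mu$ and its modulus exceeds $C(\sqrt{\mu L}+L)$ is at most $2e^{-L}$.

## III. Description of the algorithm and two tools

Let $B$ be the set of black nodes, and let $e(v,B)$ count the neighbours of $v$ in $B$. The *field* at $v$ is

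$$h(v)=\sum_wA_{vw}\sigma(w)=2e(v,B)-\deg v.$$

We study Algorithm 1 of [1]:

1. Choose $B_0$ uniformly among the sets of size $n_1$.
2. At each step, choose a uniform black node $v$ and an independent uniform white node $u$. Swap their labels if the sum $h(u)-h(v)$ of their local energies is positive.

Write $i=|B\cap V_1|$ and $X=i-k$, with subscript $t$ for the values after $t$ steps. Then $\sum_{w\in B}P_{vw}=\rho d+\gamma f(v)X$. Our first tool compares $e(v,B)$ with this value for all configurations at once.

**Lemma III.1.** *W.o.p. the following holds for every $B$ of size $n_1$ and every $w>0$. If*

$$J:=Cn_1L\,\frac{\rho d+\gamma|X|+w}{w^2}<n_1,$$

*then at most $J$ nodes satisfy $|e(v,B)-\rho d-\gamma f(v)X|>w$.*

*Proof.* Fix $B$ and a set $I$ with $|I|\le n_1$. The sum $\sum_{v\in I}e(v,B)$ is a sum of independent variables in $[0,2]$. Its mean is at most $|I|(\rho d+\gamma|X|)$. Bernstein's inequality and a union bound over at most $(n+1)^{2n_1}$ pairs $(I,B)$ give, w.o.p.,

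$$\Big|\sum_{v\in I}\big(e(v,B)-\rho d-\gamma f(v)X\big)\Big|=O\Big(\sqrt{|I|(\rho d+\gamma|X|)n_1L}+n_1L\Big).$$

The last term absorbs the diagonal of $P$. If all nodes of $I$ deviate by more than $w$ in the same direction, this forces $|I|\le J/2$. Since $J<n_1$, there is no such set of size $n_1$, and hence no larger one. □

The second tool is a standard drift bound.

**Lemma III.2.** *Let an adapted process have increments $\Psi_{t+1}-\Psi_t=\Psi_t^+-\Psi_t^-$, where $0\le\Psi_t^\pm\le b$. Suppose that $\Psi_0\le x$. Suppose also that, before a stopping time $\tau$,*

$$\mathrm E[\Psi_t^+\mid\mathcal F_t]\le\tfrac12\mathrm E[\Psi_t^-\mid\mathcal F_t]\quad\text{whenever }x<\Psi_t\le x+y.$$

*Then $\Psi$ exceeds $x+y$ by time $\min\{T,\tau\}$ with probability at most $Te^{-(y-b)/(3b)}$.*

*Proof.* The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives

$$e^{(\Psi_t^+-\Psi_t^-)/(3b)}\le1+\frac{4\Psi_t^+-2\Psi_t^-}{9b}.$$

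Thus $e^{\Psi/(3b)}$ is a supermartingale during each excursion into $(x,x+y]$. An excursion from below starts at height at most $x+b$. Apply the maximal inequality and sum over its possible starting times. □

## IV. Running time for weak signal

When the black set is small, the field is dominated by $-\deg v$. The algorithm then moves black labels to nodes of low degree, of which $V_1$ has few.

**Proposition IV.1.** *Assume (1). Let $L\ge\ln^2n$ and $\min\{d,n_1,\alpha,\alpha/\lambda\}\ge L^{10}$. Then, with probability at least $1-e^{-cL}$, we have $i_t\le n_1/L$ for all $t\le e^L$.*

*Proof.* We distinguish two cases.

- In the *sparse case*, $\sqrt d\le\alpha/L^3$, put $r_0=\rho L$. Let $\mathcal S$ consist of $V_1$ and the neighbourhoods of all nodes.
- In the remaining *dense case*, put $r_0=\rho L^7$ and $\mathcal S=\{V_1\}$.

*Step 1: ranks.* Define

$$r(v)=\max\{r_0,\Phi((\deg v-d)/s)\}.$$

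Since $r_0\ge1/n$, changing a degree by $O(\sqrt d/L)$ changes the rank by a factor $1+o(1)$.

We use two published facts. A standardised sum of independent Bernoulli variables with standard deviation $s'\to\infty$ has lower tail $(1+o(1))\Phi(-z)$, uniformly for $0\le z=o((s')^{1/3})$ [15]. Also, the Chernoff bounds hold with half the exponent for a sum of indicators of independent inputs, provided that each input affects at most two indicators [16].

By the first fact and the central limit theorem, uniformly for $x\in[r_0,1]$, the probability that $r(v)\le x$ is $(1+o(1))x$ in $V_2$. In $V_1$ it is at most $3x$, because $s_1\le s$. Each edge affects two degrees. Hence, w.o.p., for all such $x$ and all $S\in\mathcal S$,

$$|\{v:r(v)\le x\}|=(1+o(1))nx,\qquad |\{v\in S:r(v)\le x\}|\le M_Sx, \tag{3}$$

where $M_S=8|S|+L^2/r_0$. When $S$ is the neighbourhood of $u$, we first condition on the edges at $u$; this changes each other degree by at most one.

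Put $K_S=4M_Sr_0=O(|S|r_0+L^2)$. Since $B_0$ is independent of the graph, w.o.p. $|B_0\cap S|\le K_S$ for all $S\in\mathcal S$. Fix a graph and a start satisfying these estimates, the degree bound and Lemma III.1. Let $\tau$ be the first time at which $|B_t\cap S|>3K_S$ for some $S\in\mathcal S$.

*Step 2: fields before $\tau$.* Call $v$ *regular* if $|e(v,B)-\rho d|\le\sqrt d/L$, and let $J$ now be the number of other nodes.

In the sparse case, $\rho d\le\sqrt d/L^3$ and $e(v,B)=O(d\rho L+L^2)=O(\sqrt d/L^2)$. Thus $J=0$.

In the dense case,

$$\gamma|X|\le3\gamma K_{V_1}=O(\lambda r_0\sqrt d+L^2)\le\sqrt d/(2L).$$

Lemma III.1 with $w=\sqrt d/(2L)$ gives $J=O(n_1\rho L^5)=O(n_1r_0/L^2)$.

A regular pair can be swapped only if $r(u)\le(1+o(1))r(v)$. It is certainly swapped if $r(u)\le r(v)/2$.

*Step 3: a potential.* Let $B'$ be the set of regular black nodes of rank at least $2r_0$. Put

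$$\Lambda=\sum_{v\in B}\ln\frac{r(v)}{r_0},\qquad Z=\frac1{n_1}\sum_{v\in B'}r(v).$$

We have $n_1+J=o(nr_0)$. By (3), a chosen node $v\in B'$ is therefore replaced by a node of at most half its rank with probability at least $r(v)/3$.

A regular pair is chosen and swapped with probability $O(Z+r_0)$, and this raises $\Lambda$ by at most $o(1)$. Other pairs are chosen with probability at most $2J/n_1$ and raise $\Lambda$ by at most $\ln n$. Thus, for one step,

$$\mathrm E(\Delta\Lambda)_-\ge Z/5,\qquad \mathrm E(\Delta\Lambda)_+=o(Z+r_0).$$

Fix $S\in\mathcal S$ and write $M=M_S$ and $K=K_S$. By (3) and the bound on $J$, a white node of $S$ becomes black with probability at most $(M/n)(2Z+5r_0)$.

If $|B\cap S|\ge K$, then (3) gives $|B'\cap S|\ge K-2Mr_0-J\ge Mr_0$. In that case a black node of $S$ becomes white with probability at least

$$\frac{Mr_0}{n_1}\cdot\frac{2r_0}3\ge\frac{12Mr_0}{n}.$$

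Now consider

$$\Psi=|B\cap S|+30(M/n)\Lambda.$$

Its second term is at most $30M\rho\ln n=o(K)$. Hence $\Psi_0\le2K$, and $\Psi>2K$ implies $|B\cap S|\ge K$. In that region, adding the upward and the downward contributions separately gives

$$\mathrm E\Psi^+\le(M/n)(3Z+6r_0),\qquad \mathrm E\Psi^-\ge(M/n)(6Z+12r_0).$$

Since $M=O(n)$, Lemma III.2 applies with $b=O(\ln n)$, $x=2K$ and $y=K\ge4L^2$. A union bound over $\mathcal S$ gives $\tau>e^L$ w.o.p. Finally, $3K_{V_1}=O(n_1/L^3+L^2)\le n_1/L$. □

## V. Success probability for strong signal

In this section we assume (1) and

$$\alpha\ge n^\zeta,\qquad \lambda\ge n^\zeta\max\{\alpha,n^{1/4}\}. \tag{4}$$

The intuition is as follows. Early in the run, each black label stays with the candidate of largest field that it has met. Smaller variance is no handicap in a contest between two centred Gaussians, but it is one in a contest between three. The resulting loss for $V_1$ is proportional to $\eta\asymp\lambda^2/n_1$ and quadratic in time. The outcome is decided after a time proportional to $1/\lambda$, so the two powers of $\lambda$ cancel.

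Put $\theta=n^{-\zeta}$ and $L=\lceil n^{\zeta/C_0}\rceil$. We write $\tilde O(x)$ for a quantity bounded by $x$ times an absolute power of $L$. The absolute constant $C_0$ is chosen so large that every $\tilde O(\sqrt\theta)$ below tends to zero. Define

$$\beta=\frac{\gamma\sqrt{2/\pi}}{\sqrt{s_1^2+s_2^2}}\asymp\frac\lambda{n_1},\qquad T=\Big\lceil\frac{L^3}{\rho\beta}\Big\rceil,\qquad m=\rho T,\qquad \Gamma=\sqrt k+\alpha.$$

From (2), (4) and $n_1=\sqrt{kn}$ we obtain

$$\begin{gathered}T/n_1=\tilde O(\theta),\qquad T/n=\tilde O(1/\lambda),\qquad m=\tilde O(\theta k),\qquad m/\lambda=\tilde O(\theta\sqrt k),\\ \eta m^2/k=\tilde O(\alpha),\qquad \beta\alpha=O(\theta),\qquad m\ge1/\theta.\end{gathered} \tag{5}$$

### A. The schedule

Place the nodes uniformly at random in $n_1$ black slots and $n_2$ white slots. At each step choose a uniform slot of each colour, and exchange their occupants if the swap is accepted. This is the same algorithm, and its *schedule* of slot pairs is independent of the placement and of the graph.

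The first $T$ steps form a bipartite multigraph on the slots they use. Let $W$ be the set of nodes in these slots. Nodes never leave their component during these steps.

Call a component *good* if it is a tree with at most $R=\lceil4/\zeta\rceil$ edges, and *bad* otherwise. A good component with one black slot is a *star*. Its nodes are the initial black occupant $z_0$ and the successive white candidates $z_1,z_2,\dots$. A step is *active* if it forms a one-step star with exactly one node in $V_1$. Let $N(t)$ count the active steps up to time $t$.

For comparison, give the nodes independent centred Gaussian scores $Z_v$, of variance $1-\eta$ in $V_1$ and $1$ in $V_2$. For a star with $r$ steps up to time $t$, let $G_t$ be the probability, over these scores, that the best of $z_0,\dots,z_r$ belongs to $V_1$. Put

$$Y_t=\sum_{\text{stars}}\big(G_t-\mathbf 1_{V_1}(z_0)\big).$$

Two standard Gaussians with correlation $x$ are both positive with probability $1/4+\arcsin(x)/(2\pi)$. Hence one node of $V_1$ beats two nodes of $V_2$ with probability $1/3-\psi$, where

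$$\psi=\frac1{2\pi}\Big(\frac\pi6-\arcsin\frac{1-\eta}{2-\eta}\Big)\asymp\eta.$$

Set $b=3\psi/(8k)$.

**Lemma V.1.** *W.o.p. the schedule and placement have the following properties.*

1) *Bad components contain $\tilde O(1)$ nodes, and $i_0\le2k$.*
2) *The number of nodes of $V_1$ is $O(m)$ in $W$, $\tilde O(\theta m)$ in stars with several steps, and $\tilde O(m/\lambda+1)$ in components that are not stars.*
3) *For all $t\le T$,*
$$N(t)=2\rho t+\tilde O(\sqrt\theta\,m),\qquad Y_t=-bN(t)^2+\tilde O(\sqrt\theta\,\Gamma).$$

*Proof.* A connected set of $l\le L$ steps can be ordered so that each step after the first shares a slot with an earlier one. The expected number of such sets is therefore at most

$$T(2lT/n_1)^{l-1}\le n\theta^{(l-1)/2}.$$

Thus w.o.p. every component has fewer than $L$ steps.

A bad component contains a witness: either $R+1$ connected steps, or a cycle of $l\le R$ steps. The expected number of such cycles is at most $T^l(2l/n_1)^{l-2}/(n_1n_2)$. So the expected total number $\mu$ of witnesses is $o(1)$. Disjoint sets of steps are independent, and hence $L$ disjoint witnesses exist with probability at most $\mu^L$. Together with the hypergeometric tail bound for $i_0$, this proves 1).

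Put $Q=T^2/n_1\asymp L^6\alpha^2/\eta$, so that $Q\ge\alpha^2\ge\theta^{-2}$. Let $Q_t$ count the steps up to $t$ that reuse a black slot. Given the earlier steps, step $j$

- reuses a black slot with probability $(j-1-Q_{j-1})/n_1$;
- uses a black slot for at least the third time with probability at most $Q_{j-1}/n_1$;
- reuses a white slot with probability at most $2T/n$.

By Freedman's inequality, w.o.p. $Q_t=t^2/(2n_1)+\tilde O(\theta Q)$, and the other two kinds of steps number $\tilde O(\theta Q)$ and $\tilde O(\rho Q)$, respectively.

Consequently, all but $O(Q)$ steps form one-step stars. Components that are not stars contain $\tilde O(\rho Q)$ nodes. Up to time $t$, there are $t^2/(2n_1)+\tilde O(\theta Q)$ stars with exactly two steps and $\tilde O(\theta Q)$ stars with more.

Fix such a schedule. We may assign the initial occupants to $V_1$ independently with probability $\rho$. Indeed, their total then equals $n_1$ with probability at least $1/(n+1)$, so conditioning on this total preserves w.o.p. statements. Bernstein's inequality and (5) now give 2) and the estimate for $N(t)$.

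The terms of $Y_t$ are independent and bounded, and each is nonzero with probability $O(\rho)$. Thus $Y_t=\mathrm EY_t+\tilde O(\sqrt m)$. Every term has mean zero when $\eta=0$, and $G_t$ is Lipschitz in $\eta\in[0,1-\zeta]$. For general $\eta$, the mean of a term is zero if $r\le1$, is $-3\rho\psi+O(\rho^2\eta)$ if $r=2$, and is $O(\rho\eta)$ otherwise. Since $\rho\eta Q=\eta m^2/k=\tilde O(\alpha)$,

$$Y_t=-\frac{3\rho\psi t^2}{2n_1}+\tilde O(\sqrt\theta\,\Gamma).$$

Substituting the estimate for $N(t)$ proves 3). □

From now on we condition on a schedule of the first $T$ steps and a placement with these properties.

### B. What the swaps reveal about the edges

Let $a=(a_1,\dots,a_T)\in\{0,1\}^T$ record the accepted swaps. Its first $j-1$ bits determine the configuration $\sigma_{j-1}$, and also the black node $v_j$ and white node $u_j$ compared at step $j$. Let $\mathcal E$ be the set of pairs of distinct nodes that both lie in good components.

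**Lemma V.2.** *Let $c_e(a)=O(1)$, $e\in\mathcal E$, be given functions such that $\sum_e|c_e(a)|P_e\le\mu$ for every $a$. Then w.o.p.*

$$\sum_{e\in\mathcal E}c_e(a)(A_e-P_e)=\tilde O\big(\mu/\sqrt d+\sqrt\mu+1\big).$$

*Proof.* We compensate a change of one edge by shifting independent noise, as in the analysis of the sparse vector technique [17].

All but a vanishing share of each block is white and outside $W$. For each $v\in W$, we can therefore choose a block so that the number $U_v$ of its white nodes outside $W$ adjacent to $v$ is binomial with mean at least $d/3$. These variables are independent of each other and of the edges inside $W$. The field at $v$ contains the term $-U_v$ throughout the first $T$ steps.

Fix $e\in\mathcal E$, and fix all edges except $e$ and those counted by $U=(U_v)$. A given record $a$ occurs exactly when $T$ inequalities hold, one for each step. The $j$th inequality involves $U$ only through $U_{v_j}-U_{u_j}$. Changing $A_e$ shifts some of these inequalities by integers of size $O(1)$, and affects only the components containing its endpoints.

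In a good component, the compared pairs $\{u_j,v_j\}$ form a tree on the nodes. Indeed, each step joins two groups of slots not connected by earlier steps, and no node has yet left its group. Solving along these trees gives an integer vector $z(a)$, with $O(1)$ nonzero entries of size $O(1)$, such that

$$(A_e=1,\ U)\text{ produces }a\iff(A_e=0,\ U+z(a))\text{ produces }a.$$

The ratio of consecutive probabilities of $\mathrm{Bin}(l,p)$ is $(l-x)p/((x+1)(1-p))$. When $lp\asymp d$, $p\le1-\zeta$ and $|x-lp|=O(\sqrt{Ld})$, this ratio is $1+O(\sqrt{L/d})$. Discard the atypical values of the coordinates in the affected components, and sum over records. For every event $\mathcal U$ determined by $a$ and the other edges inside $W$, and for $x\in\{0,1\}$, we get

$$\mathrm P(\mathcal U\mid A_e=x)\le(1+L/\sqrt d)\,\mathrm P(\mathcal U\mid A_e=1-x)+e^{-cL}. \tag{6}$$

Order $\mathcal E$. Let $P'_e$ be the conditional probability of $A_e=1$ given the whole record $a$ and the preceding edge indicators. Take $\mathcal U=\{P'_e>(1+L/\sqrt d)P_e+n^{-2}\}$. By (6),

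$$\big((1+L/\sqrt d)P_e+n^{-2}\big)\mathrm P(\mathcal U)\le\mathrm P(\mathcal U,A_e=1)\le(1+L/\sqrt d)P_e\,\mathrm P(\mathcal U)+e^{-cL}.$$

Hence $\mathrm P(\mathcal U)\le n^2e^{-cL}$. The lower deviation follows in the same way from (6) with $x=0$. So w.o.p. $|P'_e-P_e|\le LP_e/\sqrt d+n^{-2}$ for all $e$.

The partial sums of $\sum_ec_e(a)(A_e-P'_e)$ form a martingale for the filtration that reveals $a$ first and then the edges in order. On the preceding event, its predictable variance is $O(\mu+1)$. Freedman's inequality completes the proof. □

Define the noise from inside $W$ at step $j$ by

$$\nu_j=\sum_{w\in W}\big[(A-P)_{u_jw}-(A-P)_{v_jw}\big]\sigma_{j-1}(w).$$

Since $p_1\le d/n_1$ and $q\le p_2\le2d/n$, Lemma V.1 gives, for every $v$,

$$\sum_{w\in W}P_{vw}=O(dT/n)=\tilde O(d/\lambda). \tag{7}$$

Bad nodes and diagonal entries contribute $\tilde O(1)$ to $\nu_j$. Lemma V.2 and $\lambda\le2\sqrt d$ therefore imply that w.o.p.

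$$(\nu_j/s)^2=\tilde O(1/\lambda)\quad\text{for all steps in stars}. \tag{8}$$

Next let $c_j(a)=O(1)$ be given functions supported on the $O(m)$ steps of stars that meet $V_1$. Each node of a star takes part in at most $R$ steps. We can thus apply Lemma V.2 with $\mu=\tilde O(md/\lambda)$, obtaining w.o.p.

$$\sum_jc_j(a)\nu_j/s=\tilde O(m/\lambda+\sqrt m)=\tilde O(\sqrt\theta\,\Gamma). \tag{9}$$

### C. The first $T$ steps

Put $g(x)=\Phi(\sqrt{2\pi}\,\beta x)-1/2$ and $M_t=\max_{j\le t}|X_j|$.

**Lemma V.3.** *W.o.p., for all $t\le T$,*

$$X_t=X_0+\sum_{\substack{j\le t\\ j\text{ active}}}g(X_{j-1})-bN(t)^2+\tilde O\big(\sqrt\theta\,(\Gamma+M_t)\big). \tag{10}$$

*Proof.* Fix $t$; a union bound will cover all times.

*Step 1: acceptance probabilities.* For $v\in W$ put

$$\xi_v=\frac1s\sum_{w\notin W}(A-P)_{vw}\sigma_0(w).$$

These variables are independent of each other and of the edges inside $W$. By (7) and the Berry–Esseen theorem, the distribution functions of $\xi_v$ and $Z_v$ differ by $\tilde O(1/\lambda)$ uniformly. With $D_j=f(u_j)-f(v_j)$, step $j$ is accepted exactly when

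$$\xi_{u_j}-\xi_{v_j}+x_j>0,\qquad x_j=(2\gamma D_jX_{j-1}+\nu_j)/s.$$

Let $\pi_j$ be its acceptance probability given the edges inside $W$ and $a_1,\dots,a_{j-1}$. This information fixes the offsets $x_1,\dots,x_j$. It constrains $\xi$ by inequalities that each involve a single component, so different components remain independent.

If $j$ is the $r$th step of a star, $\pi_j$ is therefore the probability of $r$ such inequalities divided by the probability of the first $r-1$. With the other coordinates fixed, these inequalities restrict any one coordinate to an interval. Replacing the $\xi_v$ by the $Z_v$ one at a time thus changes the numerator and the denominator by $\tilde O(1/\lambda)$.

Let $F_j$ be the resulting Gaussian ratio, viewed as a function of the $r$ offsets. The compared pairs form a tree, so the $r$ score differences are a nondegenerate Gaussian vector. There are only finitely many trees, type assignments and bit patterns, and $\eta\in[0,1-\zeta]$. Hence, on $[-1,1]^r$, the denominator is bounded below and $F_j$ has bounded first and second derivatives. Taylor's formula and (8) give, for $j\le t$,

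$$\pi_j=F_j(0)+\sum_{l}c_{jl}\nu_l/s+O(\beta M_t)+\tilde O(1/\lambda). \tag{11}$$

Here $l\le j$ runs over the steps of the star, and the $c_{jl}=O(1)$ are functions of $a$. If the offsets leave $[-1,1]^r$, then $\beta M_t\ge c$, and (11) holds trivially.

For an active step, $F_j(x)=\Phi(x/\sqrt{2-\eta})$ and there is no denominator. Expanding only in $\nu_j$ gives the sharper formula

$$\pi_j=\tfrac12+D_jg(X_{j-1})+c_j\nu_j/s+\tilde O(1/\lambda), \tag{12}$$

where again $c_j=O(1)$ is a function of $a$.

*Step 2: summation.* Consider a star with $r$ steps up to time $t$. In the Gaussian model with zero offsets, take the probability that its black occupant after $r$ steps belongs to $V_1$. Condition successively on its first $0,1,\dots,r$ bits being the actual ones. This sequence starts at $G_t$ and ends at the indicator that the actual occupant belongs to $V_1$.

Its increment at step $j$ is $\omega_j(a_j-F_j(0))$, where $\omega_j\in[-1,1]$ is determined by earlier bits. We have $\omega_j=0$ if the star does not meet $V_1$, and $\omega_j=D_j$ for a one-step star. Summing over stars, and using Lemma V.1 for the other components, gives

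$$X_t=X_0+Y_t+\sum_{j\le t}\omega_j(a_j-\pi_j)+\sum_{j\le t}\omega_j(\pi_j-F_j(0))+\tilde O(m/\lambda+1).$$

Both sums run over the $O(m)$ steps of stars meeting $V_1$. The first is a martingale, and is $\tilde O(\sqrt m)$ w.o.p.

In the second sum, use (12) for active steps and (11) for the $\tilde O(\theta m)$ steps of stars with several steps. The terms linear in $\nu$ are bounded by (9). The remaining errors total $\tilde O(m/\lambda+\theta m\beta M_t)$, and $m\beta=\tilde O(1)$. Now (5) and Lemma V.1 give (10). □

Equation (10) has an unstable solution close to

$$H_N=\frac{b(2+\beta)}{\beta^2}+\frac{2bN}\beta.$$

By (5), $H_N=\tilde O(\alpha)$ for $N\le N(T)$. By (2),

$$H_0=(1+O(\theta))\,\kappa\alpha,\qquad \kappa=\frac{3(2-\eta)}{16\eta}\Big(\frac\pi6-\arcsin\frac{1-\eta}{2-\eta}\Big). \tag{13}$$

With $x=(1-\eta)/(2-\eta)$, the number $\kappa$ is $3/32$ times the slope of the chord of $\arcsin$ over $[x,1/2]$. Convexity gives $\pi/32\le\kappa\le\sqrt3/16$.

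**Lemma V.4.** *Suppose that (10) holds and $|X_0-H_0|\ge\Gamma/(2L)$. Then $|X_T|\ge L^2/\beta$, and $X_T$ has the sign of $X_0-H_0$. If this sign is negative, then also $i_t\le2k$ for all $t\le T$.*

*Proof.* Let $j_1<j_2<\cdots$ be the active steps, and put

$$y_N=X_0+\sum_{l\le N}g(X_{j_l-1})-bN^2-H_N.$$

Then $y_0=X_0-H_0$. The definition of $H_N$ gives

$$y_{N+1}-y_N=g(X_{j_{N+1}-1})-\beta H_N.$$

We show by induction that the $y_N$ have a common sign and increasing moduli. Suppose this holds up to $N$, and let $N(t)=N$. Taking maxima in (10) gives $M_t\le2(|y_N|+H_N+\Gamma)$. Since $|y_N|\ge\Gamma/(2L)$, a second use of (10) gives

$$|X_t-H_N-y_N|\le|y_N|/2. \tag{14}$$

We have $\beta H_N=o(1)$. Therefore $g(X_t)-g(H_N)$ has the sign of $y_N$ and modulus at least $c\min\{\beta|y_N|,1\}$. Also,

$$|g(H_N)-\beta H_N|=O(\beta^2H_N^2)=\tilde O(\theta\beta\alpha)=o(\min\{\beta|y_N|,1\}).$$

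Taking $t=j_{N+1}-1$ shows that the sign persists and that

$$|y_{N+1}|\ge|y_N|+c\min\{\beta|y_N|,1\}.$$

After $O(\beta^{-1}\ln n)$ active steps, the modulus exceeds $1/\beta$. From then on it grows by a constant at each active step. Since $N(T)\ge L^3/\beta$, we obtain $|y_{N(T)}|\ge cL^3/\beta$, and (14) gives the assertion about $X_T$. In the negative case, (14) also gives $X_t\le H_{N(t)}=o(1/\beta)=o(k)$. □

### D. The outcome of a run

**Proposition V.5.** *Assume (1) and (4), and let $\kappa$ be given by (13). With probability at least $1-e^{-cL}$, both of the following implications hold:*

1) *if $i_0\ge k+\kappa\alpha+\Gamma/L$, then $i_t\ge(1-1/L)n_1$ for all $\alpha n\le t\le e^L$;*
2) *if $i_0\le k+\kappa\alpha-\Gamma/L$, then $i_t\le2k$ for all $t\le e^L$.*

*Proof.* By (13) and Lemma V.4, w.o.p. $X_T\ge L^2/\beta$ in the first case and $X_T\le-L^2/\beta$ in the second. The choices after time $T$ are fresh, and Lemma III.1 holds for all configurations at once.

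Consider any configuration with $|X|\ge L^2/(2\beta)$. Then $\gamma|X|\ge cL^2\sqrt d$. Apply Lemma III.1 with $w=\gamma|X|/10$. Since $1/\sqrt d\le2/\lambda=O(\theta\rho)$, the number of exceptional nodes is at most

$$J=O\Big(n_1L\Big(\frac\rho{L^4}+\frac1{L^2\sqrt d}\Big)\Big)=O(k/L^3).$$

For all other nodes $v\in V_1$ and $v'\in V_2$,

$$|h(v)-h(v')-2\gamma X|\le4w+2\sqrt{Ld}\le\gamma|X|. \tag{15}$$

*The negative case.* Suppose $-L^2/\beta<X\le-L^2/(2\beta)$. Then $i\ge k/2$ by (5). By (15), $i$ decreases with probability at least $\rho/3$. An increase requires a white node of $V_1$ and a black node of $V_2$, one of them exceptional. Its probability is at most $2J/n_2=o(\rho)$. Lemma III.2 shows that w.o.p. $X_t\le-L^2/(2\beta)$ for $T\le t\le e^L$. Together with Lemma V.4, this proves 2).

*The positive case.* Suppose $X\ge L^2/(2\beta)$ and $i\le(1-1/(2L))n_1$. By (15), $i$ increases with probability at least

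$$\frac{(n_1-i-J)^2}{n_1n_2}\ge\frac\rho{5L^2}.$$

It decreases with probability at most $2J/n_1=O(\rho/L^3)$. Lemma III.2, applied to $-X$, shows that w.o.p. $X$ stays at least $L^2/(2\beta)$ until time $e^L$.

In the same region, one step satisfies $\mathrm Ee^{-\Delta i/3}\le e^{-\rho/(30L^2)}$. The probability of remaining there for $nL^3$ steps is thus at most $\exp(n_1/3-n_1L/30)$. So w.o.p. $i$ exceeds $(1-1/(2L))n_1$ by time $T+nL^3\le\alpha n$. A further application of Lemma III.2 keeps it at least $(1-1/L)n_1$ until time $e^L$. □

We can now compute the success probability. The range of times below includes the stopping time $(1+\alpha)n/\delta$ used in [1].

**Proposition V.6.** *Assume (1) and (4). For $1/L\le\delta<1/2$ and $\alpha n\le t\le e^L$,*

$$\mathrm P\big(i_t\ge(1-\delta)n_1\big)=\Phi\Big(-\kappa\,\frac{n^{3/2}}{n_1^2}\Big)+o(1).$$

*If moreover $n_1\le n^{3/4-\zeta}$, then with probability at least $1-e^{-cL}$ we have $i_t\le2n_1^2/n$ for all $t\le e^L$.*

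*Proof.* The variable $i_0$ is hypergeometric, with mean $k$ and variance $(1+o(1))k\to\infty$. It is therefore asymptotically normal. Since $\alpha/\sqrt k=(1+o(1))n^{3/2}/n_1^2$, the first assertion follows from Proposition V.5.

If $n_1\le n^{3/4-\zeta}$, then $\alpha/\sqrt k\ge n^{2\zeta}/2$. The hypergeometric tail bound gives

$$\mathrm P(i_0>k+\kappa\alpha-\Gamma/L)\le\exp\big(-c\min\{\alpha^2/k,\alpha\}\big)\le e^{-L},$$

and part 2) of Proposition V.5 applies. □

Together, the two regimes rule out restarts below the threshold, except on one line of exponents.

**Proposition V.7.** *Assume (1). Let $n_1=n^{\mu+o(1)}$ and $\lambda=n^{\ell+o(1)}$, where $0<\mu<3/4$, $\ell>0$ and $\ell\ne1-\mu$. There is $c=c(\zeta,\mu,\ell)>0$ such that the following holds with probability at least $1-\exp(-n^c)$. In $\exp(n^c)$ independent runs on the same graph, each of $\exp(n^c)$ steps, no configuration has more than $n^{-c}n_1$ black nodes in $V_1$.*

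*Proof.* If $\ell<1-\mu$, use $d\ge\lambda^2/4$ and Proposition IV.1, with $L$ a small power of $n$. If $\ell>1-\mu$, use Proposition V.6, decreasing $\zeta$ if necessary. Take a union bound over the runs. □

## VI. Conclusion and Future Research

Under (1), we have found two limits to any extension of the mean-field analysis of [1]:

- in the range of Proposition IV.1, the algorithm fails when $\lambda$ is below $\alpha$ by a sufficiently large polylogarithmic factor;
- in the range (4), the success probability tends to $1/2$ for $n_1\gg n^{3/4}$ and to zero for $n_1\ll n^{3/4}$, with an explicit transition between the two.

The results also hold for exact hill climbing, which accepts a swap when $h(u)-h(v)>2A_{uv}$. Every field gap used above to force acceptance exceeds two, and the bounded term $-2A_{u_jv_j}$ can be included in $\nu_j$.

These are limits of the algorithm, and the second one has a simple remedy. In case 2) of Proposition V.5, inequality (15) shows that, for $T\le t\le e^L$, the $n_1$ nodes of *smallest* field include all but $O(k/L^3)$ nodes of $V_1$. A failed run thus reveals the cluster even when restarts do not.

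Several cases are not covered:

- the window $\lambda=\alpha n^{o(1)}$, apart from the portion treated in Proposition IV.1;
- the success probability when $\alpha\ll\lambda\le n^{1/4+o(1)}$, or when $\lambda\gg\alpha$ and $\alpha=n^{o(1)}$;
- bounded $\alpha$ and logarithmic degrees, as in the experiments of [1];
- the second relabelling round and the greedy choice of pairs proposed there.
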